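# The price of quadratic Lyapunov-like functions for switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much can be gained by allowing non-quadratic functions in the stability condition of Kundu and Chatterjee for discrete-time switched linear systems. We consider finite families of invertible $d\times d$ matrices with one Lyapunov-like function per subsystem, bounded above and below by multiples of the squared Euclidean norm. There are three results. First, any such functions can be replaced by quadratic ones with the same one-step growth factors, provided the jump factors at switches are multiplied by $(2d-1)^2$. This rests on a version of John's ellipsoid theorem that respects a given contraction. Second, for signals that have limiting activation and transition frequencies and switch at frequency $\nu$, the worst-case factor that the best quadratic functions lose per switch, relative to the best general ones, is $d\min\{d,\ln(\mathrm e/\nu)\}$ up to absolute constants. Third, this factor tends to exactly $(2d-1)^2$ as $\nu\to0$, and in continuous time it equals $(2d-1)^2$ for every $\nu>0$.

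## 1 Introduction

A *switched linear system* is specified by finitely many matrices and a *switching signal* that says which of them acts at each time. A standard way to prove stability is to attach a Lyapunov-like function $V_i$ to each subsystem and to record two sets of numbers. The first consists of the factors $\lambda_i$ by which $V_i$ can change during one step of subsystem $i$. The second consists of the factors $\mu_{ij}$ by which the active function can jump at a switch from $i$ to $j$. Average dwell time conditions arise in this way [7]. Kundu and Chatterjee [11] showed, with quadratic $V_i$ and with unstable subsystems allowed, that stability follows from an inequality between these numbers and the asymptotic counts of activations and transitions.

Whether that inequality holds depends on the choice of the $V_i$, as is pointed out in [11] and [9]. The argument behind it does not need the $V_i$ to be quadratic, so a natural way to improve the result is to enlarge the class of functions. Converse theorems for average dwell time use general functions [5], and in the computations of [6] piecewise linear functions give better dwell time bounds than quadratic ones. We ask how large this improvement can be.

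The usual tool for such comparisons is John's theorem [8], which approximates any squared norm on $\mathbb R^d$ by a quadratic form within a factor $d$. It gives accuracy guarantees for the joint spectral radius [1, 3] and for switching constrained by a graph [14]. In our setting it inflates every $\lambda_i$ by $d$. The loss is then incurred at every time step, which gives little information when switches are rare.

The closest earlier result concerns one Schur stable matrix $T$ and the Euclidean norm. If the minimal polynomial of $T$ has degree $n\ge2$, Li and Zhou [12] prove that some quadratic Lyapunov function of $T$ has a condition number whose square root is less than $2(n-1)\sup_k\|T^k\|_2$. They show that this constant is sharp, and that it has order $\sqrt{n\min\{n,1+\ln(1/\delta)\}}$ when the spectral radius is at most $1-\delta$. Two things change for switched systems. The function to be approximated is an arbitrary squared norm, and applying their theorem after John's gives a factor of order $d^4$. Moreover, a bad example for one matrix need not produce a loss at every switch, because the state is not reset and the functions of neighbouring subsystems can be adapted to each other.

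Our contributions concern invertible matrices and one function of quadratic growth per subsystem:

- We show that every contraction of a $d$-dimensional normed space is a contraction for a Euclidean norm within a factor $2d-1$ of the given one. Hence all Lyapunov-like functions can be made quadratic with the same $\lambda_i$ and with $\mu_{ij}$ multiplied by $(2d-1)^2$.
- For signals with limiting frequencies, we determine the worst-case loss per switch:
  - It has order $d\min\{d,\ln(\mathrm e/\nu)\}$ for all dimensions $d$ and switching frequencies $\nu\in(0,1]$.
  - It tends to $(2d-1)^2$ as $\nu\to0$, so the constant above is optimal.
- We deduce that in continuous time the worst-case loss is $(2d-1)^2$ at every positive switching frequency.

In §2 we define the quantities to be compared and state some auxiliary facts. The main results are in §3, examples in §4, and open questions in §5. The proofs of the numbered statements are collected in §6.

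**Notation.** We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms and the operator norms they induce, $\|\cdot\|_F$ for the Frobenius norm, and $r(\cdot)$ for the spectral radius. The standard basis vectors are $e_1,e_2,\dots$, and $\preceq$ is the semidefinite order. A *disc polynomial* is a real polynomial $p$ with $|p(z)|\le1$ for all complex $z$ with $|z|\le1$.

## 2 Preliminaries

We study the system
$$x(t+1)=A_{\sigma(t)}x(t),\qquad t=0,1,\dots,\tag{1}$$
where $A_i\in\mathbb R^{d\times d}$, $i\in\mathcal P$, is a finite family of invertible matrices. The admissible switches form a set $E$ of pairs $(i,j)$ with $i\ne j$. At each time the signal $\sigma$ either keeps its value or moves along an edge in $E$.

### 2.1 Certificates for the family

**Definition 1.** A *certificate* consists of functions $V_i:\mathbb R^d\to[0,\infty)$ and positive numbers $\lambda_i,\mu_{ij}$ such that, for some $c_1,c_2>0$ and all $\xi\in\mathbb R^d$, $i\in\mathcal P$, $(i,j)\in E$,
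$$c_1\|\xi\|_2^2\le V_i(\xi)\le c_2\|\xi\|_2^2,\qquad V_i(A_i\xi)\le\lambda_iV_i(\xi),\qquad V_j(\xi)\le\mu_{ij}V_i(\xi).\tag{2}$$
It is *quadratic* if $V_i(\xi)=\xi^\top P_i\xi$ for every $i$.

Neither continuity nor convexity is assumed. Piecewise quadratic functions, squared polyhedral norms and suitable roots of positive definite forms all qualify. Unlike [11], we do not insist on $\lambda_i<1$ for stable $A_i$. This only enlarges the set of quadratic certificates, so our lower bounds apply to those of [11].

**Fact 1.** *In any certificate the $V_i$ can be replaced by squares of norms without changing the numbers $\lambda_i$ and $\mu_{ij}$. In particular, $\lambda_i\ge r(A_i)^2$.*

The next fact is the source of all our lower bounds. A quadratic function controls the powers of $A_i$, but it necessarily controls many other polynomials in $A_i$ as well.

**Fact 2.** *Consider a quadratic certificate with all $\lambda_i\ge1$, and a disc polynomial $p$ of degree at most $\tau$. Then $V_i(p(A_i)\xi)\le\lambda_i^\tau V_i(\xi)$. Consequently, if $1\to2\to\dots\to N\to1$ is a cycle in $E$, then, with indices modulo $N$,*
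$$r\big(p(A_N)\cdots p(A_1)\big)^2\le\prod_{k=1}^N\lambda_k^\tau\,\mu_{k,k+1}.\tag{3}$$

Our examples are built from one matrix. In $\mathbb R^n$ put
$$u_1=e_1,\qquad u_j=e_j-e_{j-1}\ \ (2\le j\le n),\qquad v=e_n,\qquad \phi=\big((-1)^{n-k}\big)_{k=1}^n,$$
and define $S$ by $Su_j=(-1)^{n-j}u_j$. Then $S^2=I$, $\phi^\top v=1$ and $\phi^\top Sv=2n-1$.

**Proposition 1.** *Let $n\ge1$ and $h\ge12$ be integers, and put $D=h^{4(n-1)}$. There are a matrix $T$ with $Tu_j=\alpha_ju_j$, where $1=\alpha_1>\dots>\alpha_n>0$, and a disc polynomial $p$ of degree less than $D$, such that:*

(a) *$T^t$ is column stochastic for every real $t\ge0$;*

(b) *$\phi^\top p(T)v\ge(1-6/h)(2n-1)$, and $p(T)\to S$ as $h\to\infty$ with $n$ fixed.*

### 2.2 Frequencies of the switching signal

Let $\kappa_j(t)$ count the times $s<t$ with $\sigma(s)=j$. For $(k,\ell)\in E$, let $\rho_{k\ell}(t)$ count the times $s<t$ with $(\sigma(s),\sigma(s+1))=(k,\ell)$. Iterating (2) gives
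$$V_{\sigma(t)}(x(t))\le V_{\sigma(0)}(x(0))\exp\Big(\sum_{j\in\mathcal P}\kappa_j(t)\ln\lambda_j+\sum_{(k,\ell)\in E}\rho_{k\ell}(t)\ln\mu_{k\ell}\Big).\tag{4}$$

We call $\sigma$ *regular* if all the limits $\bar\kappa_j=\lim\kappa_j(t)/t$ and $\bar\rho_{k\ell}=\lim\rho_{k\ell}(t)/t$ exist. Its *switching frequency* is $\nu=\sum_E\bar\rho_{k\ell}$, and the *value* of a certificate for it is
$$\Gamma=\sum_{j\in\mathcal P}\bar\kappa_j\ln\lambda_j+\sum_{(k,\ell)\in E}\bar\rho_{k\ell}\ln\mu_{k\ell}.$$
By (4), $\Gamma<0$ implies global asymptotic stability. For a regular signal that gives the asymptotically stable subsystems positive frequency, the ratio condition of [11, Theorem 1] is a rearrangement of $\Gamma<0$.

Let $\Gamma_{\rm quad}$ and $\Gamma_{\rm all}$ be the infima of $\Gamma$ over quadratic certificates and over all certificates. Both are finite, because quadratic certificates exist and (4) forces $\Gamma\ge-2\ln\max_i\|A_i^{-1}\|_2$.

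**Definition 2.** For $d\ge1$ and $\nu\in(0,1]$, the *price per switch* is
$$\Pi(d,\nu)=\sup\ \exp\frac{\Gamma_{\rm quad}-\Gamma_{\rm all}}{\nu}.$$
The supremum is over all finite families of invertible $d\times d$ matrices, all sets $E$, and all regular signals of switching frequency $\nu$.

Thus $\Pi\ge1$, and a price $\Pi$ has the same effect on the value as multiplying every $\mu_{k\ell}$ by $\Pi$.

**Fact 3.** *Suppose the digraph $(\mathcal P,E)$ is strongly connected and all its in-degrees and out-degrees equal $m\ge1$. For each $\nu\in(0,1]$ there is a regular signal of switching frequency $\nu$ for which every certificate has value*
$$\Gamma=\frac{\nu}{|E|}\sum_{(k,\ell)\in E}\ln\big(\lambda_k^{1/\nu}\mu_{k\ell}\big).\tag{5}$$

## 3 Main Results

Put $K(d,1)=(2d-1)^2$ and
$$K(d,q)=\min\Big\{(2d-1)^2,\ \frac dq\ln\frac1{1-q}\Big\},\qquad 0<q<1.$$

**Theorem 1.** *Let $q\in(0,1]$.*

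(a) *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $T$ satisfy $\|T\xi\|\le\|\xi\|$ for all $\xi$. There is a symmetric matrix $P$ such that*
$$q\,T^\top PT\preceq P\qquad\text{and}\qquad\|\xi\|^2\le\xi^\top P\xi\le K(d,q)\|\xi\|^2\quad\text{for all }\xi.$$

(b) *If the family has a certificate with numbers $\lambda_i$ and $\mu_{ij}$, then it has a quadratic certificate with numbers $\lambda_i/q$ and $K(d,q)\mu_{ij}$.*

**Remark 1.** As $q\to0$, part (a) recovers John's factor $d$. For $q=1$, part (b) leaves every $\lambda_i$ unchanged. The exponent in (4) then increases by only $2\ln(2d-1)$ per switch, for every signal, regular or not.

**Remark 2.** The proof of (a) has the same outline as the Euclidean upper bounds of Li and Zhou [12]. One passes to a dual Stein inequality, lowers the rank of the dual variable, and expands in a series. The series is estimated either by the even–odd splitting of Boyd and Doyle [4] or by a weighted sum of squares. In the Euclidean case its constant term drops out by orthogonality. For a general norm it does not, and the expansion (8) below is chosen so that this term can be counted with the other even terms. For bounds of order $d$ on scalar functions of a normed-space contraction, see [13].

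The second theorem shows that these losses do occur in switched systems, however the quadratic functions are chosen.

**Theorem 2.**

(a) *For all $d\ge1$ and $\nu\in(0,1]$,*
$$\frac{d}{2560}\min\Big\{d,\ln\frac{\mathrm e}{\nu}\Big\}\ \le\ \Pi(d,\nu)\ \le\ \min\Big\{(2d-1)^2,\ 5d\ln\frac{\mathrm e}{\nu}\Big\}.$$

(b) *For every $d\ge1$,*
$$\lim_{\nu\to0}\Pi(d,\nu)=(2d-1)^2.$$
*In particular, the constant $K(d,1)$ in either part of Theorem 1 cannot be lowered.*

**Remark 3.** Here is the meaning for stability. If any certificate has $\Gamma<-\nu\ln\Pi(d,\nu)$, then a quadratic one has $\Gamma<0$.

This margin is needed. Let $1<K<\Pi(d,\nu)$. Multiplying all the $A_i$ by $\gamma>0$ adds $2\ln\gamma$ to both infima. So there are a family and a regular signal of switching frequency $\nu$ with $\Gamma_{\rm quad}>0$ and $\Gamma_{\rm all}<-\nu\ln K$. Every signal with the same limiting frequencies then gives $\|x(t)\|_2^2=O(K^{-\nu t})$, although no quadratic certificate has $\Gamma<0$.

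**Remark 4.** The upper bounds compare two classes of certificates. They do not bound the distance from $\Gamma_{\rm all}$ to the true growth rate of (1). We have not optimized the constants $1/2560$ and $5$.

**Remark 5.** Widely separated eigenvalues on a conditional basis, as in Proposition 1, are a known source of examples [2]. They also appear in [12], together with a nearly rank-one change of coordinates. The additional task here is to make the loss recur at every switch. For this the changes of coordinates must be consistent around every cycle of the switching graph.

Finally, consider a finite family $\dot x=\hat A_ix$, the setting of [7, 10]. Replace the middle inequality of (2) by $V_i(\mathrm e^{t\hat A_i}\xi)\le\lambda_i^tV_i(\xi)$ for all $t\ge0$, let $\kappa_j(t)$ be activation time, and keep the other definitions.

**Corollary 1.** *In continuous time the price per switch equals $(2d-1)^2$ for every $d\ge1$ and every $\nu>0$.*

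## 4 Numerical Examples

**A planar pair.** Let $E=\{(1,2),(2,1)\}$ and
$$A_1=0.9\begin{pmatrix}1&0.5\\0&0.5\end{pmatrix},\qquad A_2=0.9\begin{pmatrix}0.5&0\\-0.5&1\end{pmatrix}.$$
The common function $\|\xi\|_1^2$ gives $\lambda_1=\lambda_2=0.81$ and $\mu_{12}=\mu_{21}=1$. The system is therefore stable under arbitrary switching.

Now take a quadratic certificate with the same $\lambda_i$. The powers of $A_i/0.9$ converge to a projection that does not increase $V_i$, and which is therefore orthogonal for $V_i$. The associated reflections
$$S_1=\begin{pmatrix}1&2\\0&-1\end{pmatrix},\qquad S_2=\begin{pmatrix}-1&0\\-2&1\end{pmatrix}$$
preserve $V_1$ and $V_2$, respectively. Hence $\mu_{12}\mu_{21}\ge r(S_2S_1)^2=(3+2\sqrt2)^2$. Equality holds for
$$V_1(\xi)=(\xi_1+\xi_2)^2+2\xi_2^2,\qquad V_2(\xi)=(\xi_2-\xi_1)^2+2\xi_1^2,$$
which give $\mu_{12}=\mu_{21}=3+2\sqrt2\approx5.83$. The general guarantee of Theorem 1 in the plane is $9$.

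**A pair in dimension $d$.** Two subsystems with a common Lyapunov function already show a loss of order $d^2$. Take $T$, $p$ and $D$ from Proposition 1 with $n=d$. Let $\Delta=\operatorname{diag}\phi$, let $J$ reverse the order of the coordinates, and put
$$A_1=T,\qquad A_2=(\Delta J)T(\Delta J)^{-1}.$$
Both matrices have $\|A_i\|_1=r(A_i)=1$, so $\Gamma_{\rm all}\le0$.

We have $S=\Delta\Sigma$, where $\Sigma$ is upper triangular with ones on the diagonal and twos above it. Since $J\Delta J=\pm\Delta$ and $J\Sigma J=\Sigma^\top$, the product $p(A_2)p(A_1)$ tends to $\pm\Sigma^\top\Sigma$ as $h\to\infty$. The entries of $\Sigma$ sum to $d^2$, so $\|\Sigma\|_2\ge d$. Given $\varepsilon>0$, take $h$ large and $\nu\le1/D$. Then (3) and (5) give
$$\exp\frac{\Gamma_{\rm quad}-\Gamma_{\rm all}}\nu\ \ge\ r\big(p(A_2)p(A_1)\big)\ \ge\ (1-\varepsilon)d^2.$$

## 5 Conclusion

Within the class (2), non-quadratic functions improve the condition of [11] by at most $\ln\big(d\min\{d,\ln(\mathrm e/\nu)\}\big)+O(1)$ per switch, and there are families for which they achieve this. For slow switching the exact worst-case figure is $2\ln(2d-1)$.

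We have not determined the exact value of $\Pi(d,\nu)$ at a fixed $\nu$ in discrete time. Our lower bound in Theorem 2(a) uses up to $d/2$ subsystems, and the exact limit in Theorem 2(b) uses arbitrarily many. The exact price for a fixed number of subsystems remains open.

## 6 Proofs

### 6.1 Proofs of Facts 1–3 and Proposition 1

*Proof of Fact 1.* Let $\|\xi\|_{(i)}$ be the supremum of $\varphi(\xi)$ over the linear functionals $\varphi$ with $\varphi^2\le V_i$ everywhere. This is a norm, lying between $\sqrt{c_1}\|\xi\|_2$ and $\sqrt{c_2}\|\xi\|_2$.

If $\varphi^2\le V_i$, then $(\varphi\circ A_i)^2/\lambda_i\le V_i$. Hence $\|A_i\xi\|_{(i)}^2\le\lambda_i\|\xi\|_{(i)}^2$, and so $\lambda_i\ge r(A_i)^2$. If $\varphi^2\le V_j$ and $(i,j)\in E$, then $\varphi^2/\mu_{ij}\le V_i$. Hence $\|\xi\|_{(j)}^2\le\mu_{ij}\|\xi\|_{(i)}^2$. ∎

*Proof of Fact 2.* Von Neumann's inequality [15] states that a Hilbert space contraction $M$ satisfies $\|f(M)\|\le\max_{|z|\le1}|f(z)|$ for every polynomial $f$. Apply it to $A_i/\sqrt{\lambda_i}$ in the complexified inner product of $V_i$. It shows that $p(A_i)$ has norm at most the maximum of $|p|$ on $|z|=\sqrt{\lambda_i}$. This maximum is at most $\lambda_i^{\tau/2}$, by the maximum principle applied to $z^{\deg p}p(1/z)$.

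Chaining these bounds with the jump inequalities shows that the product in (3) increases $V_1$ by at most the right-hand side of (3). ∎

*Proof of Fact 3.* Traverse an Euler circuit repeatedly. On the $i$-th pass, hold each visited vertex for $\lfloor i/\nu\rfloor-\lfloor(i-1)/\nu\rfloor\ge1$ steps. After $i$ passes the elapsed time is $|E|\lfloor i/\nu\rfloor$, each edge has been used $i$ times, and each vertex has been active for $m\lfloor i/\nu\rfloor$ steps. Passes have bounded duration, so $\bar\rho_{k\ell}=\nu/|E|$ and $\bar\kappa_k=m/|E|$. This gives (5). ∎

*Proof of Proposition 1.* For $n=1$ take $T=1$ and $p=1$. Let $n\ge2$, and put $\delta=1/h$ and $\psi(u)=(1-u)/(1+u)$. Define $\alpha_1=1$ and
$$\alpha_j=\psi\big(\delta^{2(n-j)+2}\big)\ \ (2\le j\le n),\qquad a_i=\psi\big(\delta^{2(n-i)+1}\big)\ \ (1\le i\le n-1).$$

Let $Q_je_k=e_{\min(j,k)}$. This column stochastic matrix fixes $u_1,\dots,u_j$ and annihilates the other $u_k$. Therefore $T^t=\sum_{j<n}(\alpha_j^t-\alpha_{j+1}^t)Q_j+\alpha_n^tQ_n$. This is a convex combination, which proves (a).

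Let $b=\prod_ib_i$, where $b_i(z)=(a_i-z)/(1-a_iz)$. Then $|b|\le1$ on the unit disc and $b(1)=(-1)^{n-1}$. For $j\ge2$ we have
$$b_i(\alpha_j)=-\psi\big(\delta^{2(i-j)+1}\big).$$
This is negative exactly for the $n-j$ indices $i\ge j$, and its modulus is at least $1-2\delta^{|2(i-j)+1|}$. Each odd exponent occurs at most twice. So for all $j$,
$$(-1)^{n-j}b(\alpha_j)\ge1-\frac{4\delta}{1-\delta^2}\ge1-5\delta.$$

Let $\|f\|_W$ be the sum of the moduli of the Taylor coefficients $\hat f_k$. This norm is submultiplicative. We have $\|b_i\|_W\le3$ and $\|b_i'\|_W=(1+a_i)/(1-a_i)\le h^{2n-1}$. Hence
$$\|b'\|_W\le(n-1)3^{n-2}h^{2n-1}\le h^{3n-3}.$$

Take the Fejér mean $p(z)=\sum_{k<D}(1-k/D)\hat b_kz^k$. It is a disc polynomial because the Fejér kernel is a probability density. On the disc, $|p-b|\le\|b'\|_W/D\le\delta$. Thus
$$1-6\delta\le(-1)^{n-j}p(\alpha_j)\le1.$$
Now (b) follows from $v=\sum_ju_j$, $\phi^\top u_1=(-1)^{n-1}$, and $\phi^\top u_j=2(-1)^{n-j}$ for $j\ge2$. ∎

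### 6.2 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* (a) By compactness of the set of candidate matrices $P$, it suffices to treat $q<1$ and to prove the assertion with an arbitrary $K>K(d,q)$ in place of $K(d,q)$. Put $B=\sqrt q\,T$. For a matrix $X$ with finitely many columns $x_i\in\mathbb R^d$, write $[X]=(\sum_i\|x_i\|^2)^{1/2}$.

**Step 1: duality.** We will prove that, for $W\succeq0$,
$$YY^\top+W\preceq ZZ^\top+BWB^\top\quad\Longrightarrow\quad[Y]^2\le K(d,q)\,[Z]^2.\tag{6}$$
To see that this suffices, let $\mathcal K$ be the convex hull of $\{\xi\xi^\top:\|\xi\|=1\}$, and consider
$$\mathcal D=\{KX_1-X_2:X_1,X_2\in\mathcal K\},\qquad\mathcal N=\{BWB^\top-W:W\succeq0\}.$$
The first set is compact and convex. The second is a convex cone, and it is closed because $r(B)<1$ makes $W\mapsto BWB^\top-W$ invertible.

A common point would give $Y,Z,W$ satisfying the hypothesis of (6) with $[Y]^2=K$ and $[Z]=1$. So the sets are disjoint, and there is a symmetric $P$ such that $\operatorname{tr}(PX)$ is positive on $\mathcal D$ and nonpositive on $\mathcal N$.

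The second property says that $B^\top PB\preceq P$. Iterating it gives $P\succeq0$. The first says that, on the unit sphere of $\|\cdot\|$, the maximum of $\xi^\top P\xi$ is less than $K$ times its minimum. Scaling $P$ so that the minimum is $1$ gives the required matrix.

**Step 2: normalization.** Assume the hypothesis of (6). The matrix $G=\sum_{k\ge0}B^k(B^k)^\top$ is positive definite and satisfies $G-BGB^\top=I$. So replacing $W$ by $W-sG$ with $s\ge0$ preserves the inequality. Take the largest $s$ for which $W-sG\succeq0$. We may thus assume that $W$ is singular, and write $W=FF^\top$, where $F$ has $d-1$ columns.

By appending arbitrarily small columns to $Z$, we may also assume $ZZ^\top\succ0$. Statement (6) is invariant under a change of coordinates, with the norm carried along. Choose coordinates in which the right-hand side of the hypothesis is $I$. With $\tilde F=BF$,
$$YY^\top+FF^\top\preceq I,\qquad ZZ^\top+\tilde F\tilde F^\top=I.\tag{7}$$
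In particular, $\|F\|_2\le1$ and $\|\tilde F\|_2\le1$.

**Step 3: a series for $Y$.** Put $\Lambda=F\tilde F^\top$, so that $\|\Lambda\|_2\le1$. The equality in (7) reads $I=ZZ^\top+B\,I\,\Lambda$. Substituting it into itself repeatedly and using $B^k\to0$ gives $I=\sum_kB^kZZ^\top\Lambda^k$. Hence
$$Y=\sum_{k\ge0}B^kZ\,\Theta_k,\qquad\Theta_k=Z^\top\Lambda^kY.\tag{8}$$
The triangle and Cauchy–Schwarz inequalities, applied to each column, give $[Z\Theta]\le[Z]\,\|\Theta\|_F$. Since $T$ is a contraction for $\|\cdot\|$,
$$[Y]\le[Z]\sum_{k\ge0}q^{k/2}\|\Theta_k\|_F.\tag{9}$$

**Step 4: two estimates.** By (7),
$$\Lambda^\top\Lambda\preceq\tilde F\tilde F^\top=I-ZZ^\top,\qquad\Lambda\Lambda^\top\preceq FF^\top\preceq I-YY^\top.$$
Telescoping therefore yields
$$\mathcal O:=\sum_{k\ge0}(\Lambda^k)^\top ZZ^\top\Lambda^k\preceq I,\qquad\mathcal R:=\sum_{k\ge0}\Lambda^kYY^\top(\Lambda^k)^\top\preceq I.$$

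Factor the coefficients as $\Theta_{2k}=(Z^\top\Lambda^k)(\Lambda^kY)$ and $\Theta_{2k+1}=(Z^\top\Lambda^kF)(\tilde F^\top\Lambda^kY)$. By Cauchy–Schwarz,
$$\sum_k\|\Theta_{2k}\|_F\le\sqrt{\operatorname{tr}\mathcal O\,\operatorname{tr}\mathcal R}\le d,$$
$$\sum_k\|\Theta_{2k+1}\|_F\le\sqrt{\operatorname{tr}(F^\top\mathcal OF)\,\operatorname{tr}(\tilde F^\top\mathcal R\tilde F)}\le d-1.$$
The last inequality uses that $F$ and $\tilde F$ are contractions with $d-1$ columns. So the sum in (9) is at most $2d-1$.

We also have
$$\sum_{k\ge0}(k+1)\|\Theta_k\|_F^2=\sum_{i,j\ge0}\|Z^\top\Lambda^i\Lambda^jY\|_F^2=\operatorname{tr}(\mathcal O\mathcal R)\le d.$$
Hence the square of the sum in (9) is at most
$$d\sum_{k\ge0}\frac{q^k}{k+1}=\frac dq\ln\frac1{1-q}.$$
This proves (6), and with it (a).

(b) Take the norms $\|\cdot\|_{(i)}$ of Fact 1, and apply (a) to each $A_i/\sqrt{\lambda_i}$. The resulting matrices satisfy $A_i^\top P_iA_i\preceq(\lambda_i/q)P_i$. For $(i,j)\in E$,
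$$\xi^\top P_j\xi\le K(d,q)\|\xi\|_{(j)}^2\le K(d,q)\mu_{ij}\|\xi\|_{(i)}^2\le K(d,q)\mu_{ij}\,\xi^\top P_i\xi.\qquad∎$$

*Proof of Theorem 2(a), upper bound.* Theorem 1(b) gives $\Pi(d,\nu)\le q^{-1/\nu}K(d,q)$. The choice $q=1$ gives $(2d-1)^2$. The choice $q=1/(1+\nu)$ gives at most
$$\mathrm e\,d\,(1+\nu)\ln(1+1/\nu)\le\mathrm e\,d\,\big(1+\ln(2/\nu)\big)\le5d\ln(\mathrm e/\nu).\qquad∎$$

*Proof of Theorem 2(a), lower bound.* For $d\le3$ the claim follows from $\Pi\ge1$. Let $d\ge4$, put
$$n=\Big\lfloor\min\Big\{\frac d4,\ 1+\frac1{10}\ln\frac1\nu\Big\}\Big\rfloor,$$
and let $m\ge1$ be the largest power of two with $4nm\le d$. Then
$$n\ge\tfrac1{20}\min\{d,\ln(\mathrm e/\nu)\},\qquad nm>d/8.$$
It therefore suffices to prove that $\Pi(d,\nu)\ge n^2m/16$.

Take $T$ and $p$ from Proposition 1 with $h=12$. The disc polynomial $\tilde p(z)=zp(z)$ has degree at most $12^{4(n-1)}\le\mathrm e^{10(n-1)}\le1/\nu$. Moreover,
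$$\chi:=\phi^\top p(T)v\ge n/2.$$
Let $H$ be an $m\times m$ Sylvester–Hadamard matrix, so that its entries are $\pm1$ and $H/\sqrt m$ is orthogonal.

**Step 1: one subsystem.** Write a point of $\mathbb R^d$ as $(a,\zeta_1,\dots,\zeta_m,b)$, with $a\in\mathbb R^m$, $\zeta_i\in\mathbb R^n$ and $b\in\mathbb R^{d-(n+1)m}$. Give it the norm
$$\|a\|_1+\max_i\|\zeta_i\|_1+\|b\|_1,$$
denoted by $\|\cdot\|$. Let $A_0$ replace $a$ and $b$ by zero, and each $\zeta_i$ by $T\zeta_i+(Ha)_iv$. Then $\|A_0\|\le1$, and the eigenvalues of $A_0$ are $0$ and the $\alpha_j$.

Define the following, for $1\le i\le m$:

- $f_i$ is the point with $a=e_i$ and all other components zero;
- $g_i$ is the point with $\zeta_i=v$ and all other components zero;
- $\varphi_i$ is the linear functional $\phi^\top\zeta_i$.

The $f_i$ and $\varphi_i$ have norm one. Since $\varphi_i(A_0^{k+1}f_j)=H_{ij}\,\phi^\top T^kv$, we have
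$$\varphi_i\big(\tilde p(A_0)f_j\big)=\chi H_{ij}.\tag{10}$$
Complete the $f_i$ and $g_i$ to a basis $\mathcal B$ of $\mathbb R^d$, using vectors on which all the $\varphi_i$ vanish. Then $\varphi_i$ is the coordinate functional of $g_i$ in this basis.

For $\eta\in(0,1)$ put $A=(1-\eta)A_0+\eta I$. This matrix is invertible, and $\|A\|=r(A)=1$.

**Step 2: the family.** Let $\mathcal P=\{0,1\}\times\{1,\dots,m\}$, and let $E$ consist of all pairs of vertices with different first components. We call the second component the *label* of a vertex.

Choose $4m$ distinct standard basis vectors of $\mathbb R^d$, and name them $e^c_j$, where $c\in\{0,1\}$ and $1\le j\le2m$. For $k=(c,s)$ define weights on the standard basis by
$$w_k(e^c_j)=j^2-2sj-4m^2,\qquad w_k(e^{1-c}_j)=2sj,$$
with weight zero on the remaining vectors. Fix a bijection $\pi_k$ from the standard basis onto $\mathcal B$ such that
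$$\pi_k(e^c_{s+i})=f_i,\qquad\pi_k(e^{1-c}_{s+i})=g_i\qquad(1\le i\le m).$$
Define $G_ke=\eta^{w_k(e)}\pi_k(e)$ for each standard basis vector $e$, and set $A_k=G_k^{-1}AG_k$.

Consider an edge from $k=(c,s)$ to $\ell=(1-c,s')$, and put $\omega_{k\ell}=(s+s')^2+4m^2$. The map $G_\ell G_k^{-1}$ sends $\pi_k(e)$ to $\eta^{w_\ell(e)-w_k(e)}\pi_\ell(e)$, and
$$(w_\ell-w_k)(e^{1-c}_j)=(j-s-s')^2-\omega_{k\ell},$$
$$(w_\ell-w_k)(e^c_j)=2(s+s')j-j^2+4m^2>0.$$
On the remaining vectors the difference is zero. So the smallest exponent is $-\omega_{k\ell}$, and it is attained only at $e^{1-c}_{s+s'}$. This vector is sent to $g_{s'}$ by $\pi_k$ and to $f_s$ by $\pi_\ell$. Consequently,
$$M_{k\ell}:=\eta^{\omega_{k\ell}}G_\ell G_k^{-1}\ \longrightarrow\ f_s\,\varphi_{s'}\qquad(\eta\to0),\tag{11}$$
where the limit is the rank-one map $\xi\mapsto\varphi_{s'}(\xi)f_s$.

Use the signal of Fact 3, and put $\Omega=\frac2{|E|}\sum_E\omega_{k\ell}\ln(1/\eta)$. For small $\eta$ we have $\|M_{k\ell}\|^2\le2$ on all edges. The functions $\|G_k\xi\|^2$ then form a certificate with $\lambda_k=1$ and $\mu_{k\ell}=2\eta^{-2\omega_{k\ell}}$. By (5),
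$$\Gamma_{\rm all}/\nu\le\Omega+\ln2.\tag{12}$$

**Step 3: every quadratic certificate loses.** Fix an even $L\ge4$ with $(2m^2d)^{2/L}\le2$, and put $X_{k\ell}=M_{k\ell}\,\tilde p(A)$. Consider a closed walk $k_0,k_1,\dots,k_L=k_0$, with labels $s_t$ indexed modulo $L$. By (10) and (11),
$$\Big(\prod_{t=1}^LH_{s_{t+1}s_{t-1}}\Big)\operatorname{tr}\big(X_{k_{L-1}k_L}\cdots X_{k_0k_1}\big)\ \longrightarrow\ \chi^L\qquad(\eta\to0).\tag{13}$$
There are $2m^L$ such walks. Fix $\eta$ so small that (12) holds and that the left-hand side of (13) is at least $\chi^L/2$ for all of them. This choice does not depend on any quadratic certificate.

Now take any quadratic certificate. By Fact 1, all $\lambda_k\ge1$. Define Euclidean norms by $|G_k\xi|_k^2=V_k(\xi)$. By Fact 2, the norm of $X_{k\ell}$ as a map from $|\cdot|_k$ to $|\cdot|_\ell$ is at most
$$\beta_{k\ell}:=\eta^{\omega_{k\ell}}\big(\lambda_k^{1/\nu}\mu_{k\ell}\big)^{1/2}.$$

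Form the orthogonal sum of one copy of $(\mathbb R^d,|\cdot|_\ell)$ for each edge $(k,\ell)$. This space has dimension $2m^2d$. Writing $s(k)$ for the label of $k$, define an operator $\mathcal U$ on it by
$$(\mathcal U\xi)_{\ell\ell'}=\frac{X_{\ell\ell'}}{\beta_{\ell\ell'}}\sum_{k:\,(k,\ell)\in E}\frac{H_{s(\ell')s(k)}}{\sqrt m}\,\xi_{k\ell}.$$
At each vertex $\ell$, the sums apply the orthogonal matrix $H/\sqrt m$ to $m$ copies of one Euclidean space. They are followed by contractions. Hence $\mathcal U$ is a contraction, and $\operatorname{tr}\mathcal U^L\le2m^2d$.

Expand this trace over closed walks, and let $\bar\beta$ be the geometric mean of the $\beta_{k\ell}$. By symmetry of the digraph, all edges occur equally often in the collection of closed walks of length $L$. The choice of $\eta$ and the inequality of arithmetic and geometric means give
$$2m^2d\ \ge\ \frac{\chi^L}{2m^{L/2}}\sum_{\text{walks}}\ \prod_{t=1}^L\beta_{k_{t-1}k_t}^{-1}\ \ge\ \Big(\frac{\chi\sqrt m}{\bar\beta}\Big)^L.$$
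So $\bar\beta^2\ge\chi^2m/2$. By (5), the certificate has
$$\Gamma/\nu=\Omega+\ln\bar\beta^2\ge\Omega+\ln(\chi^2m/2).$$
Comparing with (12) gives $\Pi(d,\nu)\ge\chi^2m/4\ge n^2m/16$. ∎

*Proof of Theorem 2(b).* The case $d=1$ follows from $1\le\Pi\le(2d-1)^2$. Let $d\ge2$, put $C=2d-1$, and fix $N\ge2$. Take $T$, $p$ and $D$ from Proposition 1 with $n=d$.

The matrix $R_0=v\phi^\top$ is a projection with $\|R_0\|_1=1$. For $\eta\in(0,1)$ put
$$R=R_0+\eta(I-R_0)=(1-\eta)R_0+\eta I.$$
Then $\|R\|_1\le1$. Also $\eta^{N-1}R^{1-N}=\eta^{N-1}R_0+I-R_0$, and this matrix has $\|\cdot\|_1$-norm at most $3$.

Let $A_k=R^{-k}TR^k$ for $1\le k\le N$. Let $E$ be the cycle $1\to\dots\to N\to1$, and use the signal of Fact 3. The functions $\|R^k\xi\|_1^2$ form a certificate with all $\lambda_k=1$, with $\mu_{k,k+1}=1$ for $k<N$, and with $\mu_{N1}=9\eta^{2-2N}$. Hence
$$\Gamma_{\rm all}/\nu\le\frac2N\ln\big(3\eta^{1-N}\big).\tag{14}$$

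The matrix $\eta^{N-1}p(A_N)\cdots p(A_1)$ is similar to
$$\eta^{N-1}R^{1-N}\,p(T)\,\big(R\,p(T)\big)^{N-1}.$$
As $\eta\to0$ and $h\to\infty$, this converges to
$$(I-R_0)S(R_0S)^{N-1}=C^{N-2}(I-R_0)Sv\,\phi^\top S.$$
The limit has rank one, and its trace is
$$C^{N-2}\big(\phi^\top S^2v-(\phi^\top Sv)^2\big)=C^{N-2}(1-C^2).$$
Since $C\ge3$, its spectral radius exceeds $C^N/2$. By continuity of the spectral radius, we can fix $\eta$ and $h$ such that
$$r\big(p(A_N)\cdots p(A_1)\big)\ge\eta^{1-N}C^N/2.$$

Every certificate has $\lambda_k\ge r(A_k)^2=1$. For $\nu\le1/D$, (3) and (5) therefore give
$$\Gamma_{\rm quad}/\nu\ge\frac2N\ln\big(\eta^{1-N}C^N/2\big).\tag{15}$$
By (14) and (15), $\Pi(d,\nu)\ge36^{-1/N}C^2$ for all sufficiently small $\nu$. Since $N$ is arbitrary and $\Pi\le C^2$, the limit is $C^2$.

A smaller constant in either part of Theorem 1 at $q=1$ would bound $\Pi(d,\nu)$ for all $\nu$, which is impossible. ∎

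*Proof of Corollary 1.* For the upper bound, the proof of Fact 1 again yields norms with the same numbers $\lambda_i$ and $\mu_{ij}$. Apply Theorem 1(a), with $q=1$, to $\lambda_i^{-t/2}\mathrm e^{t\hat A_i}$ at $t=2^{-j}$. The resulting matrices lie in a compact set, and the $j$-th satisfies the required growth inequality at all positive multiples of $2^{-j}$. A limit point satisfies it at all positive dyadic times, and hence at all $t\ge0$. The jump factors are multiplied by at most $(2d-1)^2$, as in Theorem 1(b).

For the lower bound, let $d\ge2$ and take the family from the proof of Theorem 2(b). Put $\hat A_k=\nu D\ln A_k$, which is real because $A_k$ has distinct positive eigenvalues. Run through the cycle, holding each subsystem for time $1/\nu$. Then (5) holds.

By Proposition 1(a), the functions $\|R^k\xi\|_1^2$ are still a certificate, so (14) holds. Any quadratic certificate has $\lambda_k\ge1$ and
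$$V_k(A_k\xi)\le\lambda_k^{1/(\nu D)}V_k(\xi).$$
Fact 2 with $\tau=D$ then gives (15). Letting $N\to\infty$ completes the proof. ∎
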